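\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\NML}{NML}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{The Normalized Maximum Likelihood for Deep ReLU Networks: Stochastic Complexity at Every Lipschitz Budget and a Sharp Threshold for Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Normalized Maximum Likelihood (NML) code charges a regular $k$-dimensional model about $\frac k2\log N$ nats on $N$ observations. Deep ReLU networks are non-smooth, non-identifiable and non-compact, so this theory does not cover them. We determine the stochastic complexity of every fully connected binary ReLU classifier with input and hidden widths at least five, under a random design. If the logit and its Lipschitz constant are bounded by a budget $R\in[1,\infty]$, the complexity is
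\[
\tfrac k2\log N+\big(\tfrac k2-1\big)\log\min\{R,N\}+O(\log\log N),
\]
where $k$ is the number of parameters minus the number of hidden neurons. An unconstrained network therefore costs $(k-1)\log N$. We then locate the range of budgets in which the exact NML criterion selects the right architecture. It is consistent for $R\le N^{1/4}$, at any depth and at almost every true network with nonsingular Fisher information. The exponent $1/4$ is sharp: for each larger exponent there are architectures for which the criterion fails at almost every such network. Finally, encoding the budget together with the data gives a consistent criterion that needs no bound on the weights.
\end{abstract}

\begin{IEEEkeywords}
Universal coding, Minimum Description Length, Normalized Maximum Likelihood, stochastic complexity, singular models, ReLU networks, model selection, semi-algebraic geometry
\end{IEEEkeywords}

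\section{Introduction}

\IEEEPARstart{T}{he} Minimum Description Length principle ranks statistical models by how briefly they describe the data~\cite{Grunwald}. Its canonical code is the Normalized Maximum Likelihood (NML) distribution, which minimizes the worst-case regret~\cite{Shtarkov}. That regret is the logarithm of a normalizing constant $C_N$, and we call it the \textit{stochastic complexity} of the model. For a regular $k$-dimensional family on a compact parameter set it equals $\frac k2\log N+O(1)$~\cite{Rissanen96,TB}.

Suzuki et al.~\cite{SFY} expressed $C_N$ through the coarea formula, and Lau and Choi~\cite{LC} developed this approach for Lipschitz estimators with a full-rank Jacobian. Lau and Choi exclude deep ReLU networks, and they name the extension of exact NML model selection to such networks as an open challenge. The challenge contains two questions. How large is the stochastic complexity of a ReLU network? And does the resulting criterion choose the right network?

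Earlier work addresses parts of the first question. Singular Learning Theory describes Bayesian and two-part codelengths at a given true distribution through the real log canonical threshold~\cite{Watanabe,Urdshals}, but it does not evaluate the worst-case regret. Grillo and Mont\'ufar~\cite{GM} found the dimension $k$ of the set of functions computed by a ReLU architecture. Deng et al.~\cite{DSX} showed that $k$ is also its covering exponent in the uniform norm when the weights are bounded. The closest result on large weights is due to Drmota et al.~\cite{DJS}. For logistic and related \textit{linear} classifiers with $k\ge2$ weights of norm at most $R=O(N/\log^{4.5}N)$, and inputs uniform on a ball, they obtain the expected regret $\frac k2\log N+(\frac k2-1)\log R+O(\log\log N)$. Their Fourier method uses the concavity of the log-likelihood, which hidden layers destroy.

On the second question, Rynkiewicz~\cite{Rynkiewicz} proved the consistency of penalized likelihood for smooth networks with one hidden layer and bounded weights. Fukumizu~\cite{Fukumizu} showed that two redundant units can raise the log-likelihood by a multiple of $\log N$, which is the order of the NML penalty itself. Hagiwara and Fukumizu~\cite{HF} related such overfitting to the size of the weights. Consistency thus depends on the coefficients of $\log N$ in both the penalty and the likelihood ratio.

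In this work, we answer both questions for binary classification. Our contributions are:
\begin{enumerate}
\item We determine the stochastic complexity of ReLU networks of any depth to within $O(\log\log N)$, uniformly over all Lipschitz budgets $R\in[1,\infty]$ (Theorem~\ref{thm:complexity}). The expression of~\cite{DJS} survives every singularity of the network, and it saturates at $(k-1)\log N$.
\item We prove that exact NML selects a minimal true architecture when $R\le N^{1/4}$. We also give a two-part version that is consistent without any budget (Theorem~\ref{thm:consistent}).
\item We prove that the exponent $1/4$ cannot be increased (Theorem~\ref{thm:sharp}).
\end{enumerate}

\textbf{Notation and Dimensionality:} We write $N$ for the sample size, $P$ for the input dimension and $k$ for the dimension of a model. Logarithms are natural, $T=\log N$, and $N$ is always sufficiently large. The Euclidean norm is $|\cdot|$. Constants $c,C>0$ may change from line to line. They may depend on the architectures, the input density and the true network, but not on $N$ or $R$. The notation $a\lesssim b$ means $a\le T^Cb$, so it \textit{hides powers of $\log N$}. We put $\bar R=\min\{R,N\}$.

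\section{A Semi-Algebraic Framework for Singular NML}

This section defines the NML code of a ReLU classifier and states the published tools that we use. It then bounds the normalizing constant by a count of sign patterns of polynomials. Such a count is insensitive to rank deficiency, so no singularity has to be resolved.

\subsection{The NML Universal Model for ReLU Classifiers}

An architecture $\cA=(n_0,\dots,n_L)$ is a fully connected network with $n_0=P$ inputs, $L\ge1$ hidden layers of widths $n_1,\dots,n_L$, and one affine output. Every neuron has a bias, and the activation is $\sigma(t)=\max\{t,0\}$. By homogeneity we may normalize the incoming weights and bias of each hidden neuron to form a unit vector. The parameter space $\Theta=\Theta_\cA$ is then a product of spheres with $\R^{n_L+1}$, of dimension
\[
k=k(\cA)=\sum_{l=1}^L n_{l-1}n_l+n_L+1.
\]
This is the number of weights and biases minus the number of hidden neurons. We write $f_\theta$ for the function computed by $\theta$.

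\begin{assumption}[Architectures and Design]
Only finitely many architectures are considered. They have the same input dimension, and all their widths $n_0,\dots,n_L$ are at least five. The inputs $X_1,X_2,\dots$ are independent, with a density $\rho$ on $\cX=[0,1]^P$ that is bounded away from zero and infinity.
\end{assumption}

This assumption is in force throughout. Let $\|f\|$ be the larger of $\sup_\cX|f|$ and the Lipschitz constant of $f$ on $\cX$. For a \textit{budget} $R\in[1,\infty]$ put
\[
\cF_\cA(R)=\{f_\theta:\theta\in\Theta_\cA,\ \|f_\theta\|\le R\}.
\]
Let $s(t)=1/(1+e^{-t})$. Given the inputs, $p_f$ is the law of independent binary labels with means $s(f(X_i))$, $i\le N$.

\begin{definition}[NML Codelength]
The Shtarkov sum of a class $\cH$ is
\[
C_N(\cH)=\sum_{y\in\{0,1\}^N}\sup_{f\in\cH}p_f(y).
\]
The NML codelength of the observed labels $Y$ is
\[
\NML(\cA,R)=-\log\sup_{f\in\cF_\cA(R)}p_f(Y)+\log C_N(\cF_\cA(R)).
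\]
\end{definition}

\begin{definition}[Regular Parameter]
An interior point of $\cX$ is \textbf{smooth} for $\theta$ if no hidden preactivation vanishes there. The parameter $\theta$ is \textbf{regular} if it has $k$ smooth points at which the gradients $\nabla_\theta f_\theta$ are linearly independent.
\end{definition}

The regular parameters form an open set, which is nonempty by Lemma~\ref{lem:boundary}. Up to a null set, they are the parameters with nonsingular Fisher information. Regularity will be required only of the true network. The classes $\cF_\cA(R)$ keep all their singular points.

A \textit{pattern} $\pi$ declares each hidden neuron active or inactive. It defines an affine function $\ell_\pi(x)=b_\pi+\langle a_\pi,x\rangle$ whose coefficients are polynomials in $\theta$. We call $|a_\pi|$ its \textit{slope}. The pattern is \textit{essential} for $\theta$ if it occurs on an open subset of $\cX$. By continuity, $f_\theta$ agrees at each point of $\cX$ with some essential $\ell_\pi$. If $\|f_\theta\|\le R$, the essential slopes are at most $R$ and the essential intercepts are $O(R)$.

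\subsection{Tools from Real Algebraic Geometry and Empirical Processes}

We use four published results.
\begin{enumerate}
\item[(T1)] On a real algebraic set of dimension at most $j$, any $n\ge1$ polynomials realize at most $Cn^j$ sign vectors. Here $C$ depends only on the ambient dimension and on the degrees of all the polynomials involved~\cite{BPR}.
\item[(T2)] Semi-algebraic sets are closed under first-order definitions and admit semi-algebraic selections. Semi-algebraic maps do not increase dimension, and injective ones preserve it. A nonempty semi-algebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$~\cite{vdD}.
\item[(T3)] A continuous piecewise affine function on a convex body is a maximum of minima of its affine pieces~\cite{Ovchinnikov}.
\item[(T4)] Fix a class of sets of finite VC dimension, and let $n(Q)=\#\{i\le N:X_i\in Q\}$. With probability at least $1-1/N$, every $Q$ in the class satisfies $n(Q)\le C(\E n(Q)+T)$ and $\E n(Q)\le C(n(Q)+T)$~\cite[Thm.~5.1]{BBL}.
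\end{enumerate}

Let $\cE_N$ be the event in (T4) for unions of boundedly many polyhedra with boundedly many faces. Define two distances by
\begin{align*}
d(f,g)^2&=\int_\cX\min\{(f-g)^2,1\}\,dx,\\
d_N(f,g)^2&=\sum_{i\le N}\min\{(f-g)^2(X_i),1\}.
\end{align*}
Apply (T4) to the sets $\{|f-g|>\tau\}$ and integrate against $2\tau\,d\tau$ over $[0,1]$. On $\cE_N$, all pairs of networks then satisfy
\begin{equation}\label{eq:compare}
d_N^2\le C(Nd^2+T),\qquad Nd^2\le C(d_N^2+T).
\end{equation}
On the same event, every affine function $\ell$ satisfies
\begin{equation}\label{eq:slab}
n(\{|\ell|\le4T\})\le CT\Big(1+\frac{N}{1+|\nabla\ell|}\Big).
\end{equation}

\subsection{From Sign Patterns to the Shtarkov Sum}

A \textit{test} is a subset of $\Theta$ defined by boundedly many polynomial inequalities of bounded degree. It \textit{separates} two parameters if it contains exactly one of them. In the next two lemmas, $V\subseteq\Theta$ is an algebraic set of dimension at most $j$, defined by equations of bounded degree. The first lemma is a form of Dudley's sampling argument~\cite{Dudley}.

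\begin{lemma}[Separation by Random Tests]\label{lem:tests}
Let $\mu$ be a measure on tests, of total mass $M\ge2$. Suppose that any two points of $S\subseteq V$ are separated by a set of tests of measure at least one. Then $|S|\le C(M\log M)^j$.
\end{lemma}
\begin{IEEEproof}
Take $m\ge2$ points of $S$ and draw $n=\lceil2M\log m\rceil$ tests from $\mu/M$. The expected number of unseparated pairs is at most $\binom m2e^{-n/M}<1$. Some draw therefore separates all pairs, and (T1) gives $m\le C(M\log m)^j$. This forces $\log m\le C\log M$, and the claim follows.
\end{IEEEproof}

The \textit{type} of $\theta$ consists of its essential patterns together with one max--min formula from (T3). There are finitely many types. The \textit{coefficient tests} of resolution $\eta\le R$ compare each coefficient of each $\ell_\pi$ with the multiples of $\eta$ in $[-CR,CR]$. There are $O(R/\eta)$ of them, and we give each unit mass. Suppose that $\theta,\theta'$ have the same type, that $\|f_\theta\|,\|f_{\theta'}\|\le3R$, and that no coefficient test separates them. Their common max--min formula gives
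\begin{equation}\label{eq:sup}
\sup_\cX|f_\theta-f_{\theta'}|\le C\eta.
\end{equation}

Let $\Phi(f)\in\R^N$ be the vector of values $f(X_i)$ clipped to $[-T,T]$. Let $\Phi_E(f)$ be its restriction to an index set $E$.

\begin{lemma}[Packing Bounds]\label{lem:packing}
The following hold for every design.
\begin{enumerate}
\item[(a)] Let $E\ne\emptyset$, $0<\epsilon\le1$ and $M=4T^2|E|/\epsilon^2$. An $\epsilon$-separated set of vectors $\Phi_E(f_\theta)$, $\theta\in V$, has at most $C(M\log M)^j$ elements.
\item[(b)] Let $1\le R\le N$. A $1/T$-separated set of vectors $\Phi(f_\theta)$, with $\theta\in V$ and $\|f_\theta\|\le3R$, has $\lesssim(NR)^{j/2}$ elements.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Give the tests $\{f_\theta(X_i)>\tau\}$, for $i\in E$ and $|\tau|\le T$, the density $\kappa\,d\tau$. They separate two parameters with measure $\kappa$ times the $\ell_1$ distance between the vectors $\Phi_E$. We use the inequality $|v|^2\le|v|_1|v|_\infty$.

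For (a), the $\ell_\infty$ distances are at most $2T$, so Lemma~\ref{lem:tests} applies with $\kappa=2T/\epsilon^2$. For (b), treat each type separately and add the coefficient tests of resolution $\eta=\sqrt{R/N}$. Pairs that these do not separate satisfy \eqref{eq:sup}, so $\kappa=CT^2\eta$ suffices. The total mass is $O(R/\eta+NT\kappa)\lesssim\sqrt{NR}$.
\end{IEEEproof}

A maximal separated set is a net, so these are also covering bounds. In particular, every subset of $\Phi(\cF_\cA(\infty))$ contains a $1/N$-net with at most $N^C$ points.

\begin{lemma}[Shtarkov Sums and Covering Numbers]\label{lem:cover}
Let $\cH\subseteq\cF_\cA(\infty)$. If $m$ balls of radius $T^{-1/2}$ cover $\Phi(\cH)$, then $C_N(\cH)\le Cm$.
\end{lemma}
\begin{IEEEproof}
Write $p_v$ for the law of labels with logit vector $v$. Clipping gives $p_f\le(1+e^{-T})^Np_{\Phi(f)}$, and $\log p_v$ is $1$-Lipschitz in each coordinate of $v$. Hence
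\begin{equation}\label{eq:net}
p_f\le e^2p_v\quad\text{whenever }|\Phi(f)-v|\le1/N.
\end{equation}
Fix a ball with center $v_0$, and a $1/N$-net of size at most $N^C$ in the part of $\Phi(\cH)$ that it contains. By concavity, $\log(p_v/p_{v_0})(y)\le\langle y-s(v_0),v-v_0\rangle$. For each net point, Hoeffding's lemma gives
\[
\E_{v_0}(p_v/p_{v_0})^T\le e^{T^2|v-v_0|^2/8}\le e^{T/8}.
\]
The ball therefore contributes at most
\[
e^2\,\E_{v_0}\max_v\,(p_v/p_{v_0})\le e^2\big(N^Ce^{T/8}\big)^{1/T}=O(1)
\]
to the Shtarkov sum.
\end{IEEEproof}

\section{The Stochastic Complexity of ReLU Networks}

We now evaluate the Shtarkov sum. For the upper bound, we discretize the scale and the offset of the output by hand and apply Lemma~\ref{lem:packing} to the other $k-2$ directions. For the lower bound, we show that the decision boundary can move in $k-1$ independent ways.

\subsection{Asymptotic Expansion at Every Budget}

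\begin{theorem}[Stochastic Complexity of a ReLU Classifier]\label{thm:complexity}
With probability at least $1-C/N$ over the design, and uniformly over all $R\in[1,\infty]$,
\begin{equation}\label{eq:main}
\begin{split}
\log C_N(\cF_\cA(R))={}&\frac k2\log N+\Big(\frac k2-1\Big)\log\min\{R,N\}\\
&+O(\log\log N).
\end{split}
\end{equation}
In particular, $\log C_N(\cF_\cA(\infty))=(k-1)\log N+O(\log\log N)$.
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Lemma~\ref{lem:cover} and Proposition~\ref{prop:upper} below. The lower bound is Proposition~\ref{prop:lower}.
\end{IEEEproof}

\begin{remark}[Relation to Singular Learning Theory]
It is suggested in~\cite{LC} that the stochastic complexity of a deep network must be evaluated through its real log canonical threshold. No such threshold appears in \eqref{eq:main}. Singularities can make a Bayesian code shorter at particular true distributions~\cite{Watanabe}, but they leave the leading terms of the minimax regret unchanged. The departure from $\frac k2\log N$ is caused by large weights, and it is upward.
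\end{remark}

\subsection{Upper Bound: Slicing Along the Output Layer}

\begin{proposition}[Global Covering Bound]\label{prop:upper}
On $\cE_N$, for every $R\in[1,\infty]$, the set $\Phi(\cF_\cA(R))$ is covered by $\lesssim N^{k/2}\bar R^{k/2-1}$ balls of radius $3/T$.
\end{proposition}
\begin{IEEEproof}
It suffices to treat $R\le N$ and $R=\infty$.

\textit{1. Live Patterns and Slices}

Fix $f=f_\theta$ in the class. We consider only its essential patterns if $R\le N$, and all patterns if $R=\infty$. Such a pattern is \textit{live} if $|\ell_\pi|\le2T$ somewhere on $\cX$. If none is live, then $\Phi(f)=\pm(T,\dots,T)$. Otherwise let $\pi$ be a live pattern of least slope, and call this slope $g$. Then $|b_\pi|\le2T+\sqrt P\,g$, and \eqref{eq:slab} gives
\begin{equation}\label{eq:window}
n(\{|f|\le2T\})\le CT\big(1+N/(1+g)\big).
\end{equation}
The \textit{scales} of $\theta$ are the numbers $|a_{\pi'}|$ and $|b_{\pi'}-b_{\pi''}|$ for live $\pi',\pi''$.

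A \textit{slice} is the algebraic subset $V\subset\Theta$ obtained by prescribing one intercept and a positive value for one of these expressions. The output transformation $f\mapsto tf+c$, with $t>0$, multiplies each such expression by $t$ and maps each intercept $b$ to $tb+c$. It therefore defines an injection of $(0,\infty)\times\R\times V$ into $\Theta$. By (T2), every slice has dimension at most $k-2$.

\textit{2. All Scales Are Below $1/N$}

At each point of $\cX$, either $|f|>2T$ or $|f-b_\pi|\le C/N$. The clipped range of $f$ is an interval, so its length is $O(1/N)$. Thus $\Phi(f)$ is within $O(N^{-1/2})$ of a constant vector, and $\lesssim\sqrt N$ balls cover this case.

\textit{3. Some Scale $\omega$ Lies in $[1/N,N^2]$, and $g\le N$}

Let $G$ be the power of two with $G\le1+g<2G$, and put $\delta=T^{-3}\sqrt{G/N}$. Choose $0\le\beta\le2\delta$ and $|\alpha|\le\delta$ so that, for $f'=(1+\beta)f+\alpha$, both $\log\omega$ and $b_\pi$ lie in $\delta\Z$. The clipped values of $f$ and $f'$ agree where $|f|>2T$. Elsewhere they differ by at most $5T\delta$. By \eqref{eq:window},
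\[
|\Phi(f)-\Phi(f')|\le CT\delta\sqrt{TN/G}\le1/T.
\]
For each of the $O(T)$ values of $G$, there are $O(T/\delta)$ rounded values of $\log\omega$ and $O(TG/\delta)$ rounded values of $b_\pi$. Since $G/\delta^2=T^6N$, the parameter of $f'$ lies in one of $\lesssim N$ slices. Also $\|f'\|\le3R$. By Lemma~\ref{lem:packing}, each slice needs $\lesssim(N\bar R)^{k/2-1}$ balls of radius $1/T$. The product is the claimed bound.

If $R\le N$, then $g\le N$ and all scales are at most $CN\le N^2$. The proof is then complete.

\textit{4. The Remaining Networks with $R=\infty$}

Call a live pattern \textit{steep} if its slope exceeds $N$, and \textit{flat} otherwise. Suppose that a flat pattern exists. Since Step 3 does not apply, no scale lies in $[1/N,N^2]$. All flat patterns then have slope below $1/N$ and intercept at most $2T+1$ in modulus. Their intercepts must differ by less than $1/N$, so every flat $\ell_{\pi'}$ is within $C/N$ of $b_\pi$ on $\cX$. Since Step 2 does not apply, some pattern is steep. This is also true if no flat pattern exists.

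Let $g_*$ be the least steep slope. Put $\lambda=N/g_*<1$ and $f'=\lambda f+\alpha$, with $\alpha$ chosen as follows.
\begin{itemize}
\item If a flat pattern exists, take $\alpha=-\lambda b_\pi$. The parameter of $f'$ lies in one of $O(1)$ slices. We record the slice and the multiple of $N^{-1/2}/T$ nearest to $b_\pi$, for which there are $\lesssim\sqrt N$ choices.
\item Otherwise take $|\alpha|\le1$ with $\lambda b_\pi+\alpha\in\Z$. The parameter of $f'$ lies in one of $O(N)$ slices, which we record.
\end{itemize}
In both cases $|\alpha|\le3T$. We also record which patterns are steep or flat, and the constant sign of $\ell_{\pi'}$ for each pattern that is not live. Finally, for each $i$, we record the pattern at $X_i$ and the signs of $f'(X_i)\pm4T$. These last data are determined by the signs of $O(N)$ polynomials on the slice, so (T1) leaves $O(N^{k-2})$ possibilities for them. There are $\lesssim N^{k-1}$ records in all.

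A record determines the set $E$ of indices that have a steep pattern and satisfy $|f'(X_i)|\le4T$. The steep slopes of $f'$ are at least $N$, so $|E|\le CT$ by \eqref{eq:slab}. Outside $E$, the record determines $\Phi(f)_i$ to within $N^{-1/2}/T$ at flat indices. At the other indices outside $E$ it determines $\Phi(f)_i=\pm T$ exactly. On $E$, Lemma~\ref{lem:packing}(a) gives a cover by $\lesssim1$ balls of radius $1/T$. Each record thus needs $\lesssim1$ balls.
\end{IEEEproof}

\subsection{Lower Bound: Moving the Decision Boundary}

It is known that $f_\theta$ can vary in $k$ independent directions~\cite{GM}. We need the stronger fact that all but one of them are visible on the set $\{f_\theta=0\}$.

\begin{lemma}[Degrees of Freedom of the Boundary]\label{lem:boundary}
There is a regular parameter $\theta_0$ with smooth zeros $\xi_1,\dots,\xi_{k-1}$ of $f_{\theta_0}$ at which $\nabla_xf\ne0$ and the gradients $\nabla_\theta f$ are linearly independent.
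\end{lemma}

Appendix~\ref{app:boundary} gives the proof. It constructs a network in which every two neurons switch together somewhere on the boundary.

\begin{proposition}[Packing by Steep Networks]\label{prop:lower}
With probability at least $1-1/N$, we have $C_N(\cF_\cA(R))\gtrsim N^{k/2}\bar R^{k/2-1}$ for all $R\in[1,\infty]$.
\end{proposition}
\begin{IEEEproof}
By monotonicity, it suffices to treat the powers of two $R\le N/T^3$.

\textit{1. Construction}

Rescale the output of $\theta_0$ so that $\|f_\theta\|\le1$ near $\theta_0$. Let $\nu_j$ be the unit vector along $\nabla_xf_{\theta_0}(\xi_j)$. There are closed balls $B_j$ centered at $\xi_j$ on which all nearby $f_\theta$ are affine, with derivative at least $c$ along $\nu_j$. Define $v_j(\theta)$ by $f_\theta(\xi_j+v_j\nu_j)=0$. By Lemma~\ref{lem:boundary}, the map $\theta\mapsto v$ is a submersion at $\theta_0$. So each $v$ in a small fixed cube about $0\in\R^{k-1}$ is attained by some nearby $\theta(v)$.

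Put $h=T\sqrt{R/N}=o(1)$. Consider the networks $tf_{\theta(v)}$, with $v\in(h/R)\Z^{k-1}$ in that cube and $t\in hR\Z\cap[R/2,R]$. They belong to $\cF_\cA(R)$, and their number $m$ is of order
\[
R^{k-1}h^{-k}=T^{-k}N^{k/2}R^{k/2-1}.
\]

\textit{2. Separation}

Take two of them, $f$ and $f'$, with distinct indices $(t,v)$ and $(t',v')$. The convex set $Q_j=B_j\cap\{|f|\le1\}$ has volume at least $c/R$. If $v_j\ne v'_j$, then $|f-f'|\ge ch$ at the point $\xi_j+v_j\nu_j\in Q_j$. If $v=v'$, then $|f-f'|\ge h|f|$, and $\max_{Q_1}|f|\ge c$.

In either case the affine function $f-f'$ has maximum modulus at least $ch$ on some $Q_j$. It keeps half of this modulus on the copy of $Q_j$ shrunk by the factor $1/4$ towards a maximizer. Hence $|s(f)-s(f')|\ge ch$ on a set of volume at least $c/R$. Averaging over the design gives
\[
\E\sum_y\sqrt{p_f(y)p_{f'}(y)}\le(1-ch^2/R)^N\le e^{-cT^2}.
\]

\textit{3. Summation}

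Nonnegative numbers satisfy $\max_ia_i\ge\sum_ia_i-\sum_{i<j}\sqrt{a_ia_j}$. Apply this to the $m$ likelihoods and sum over $y$. By Markov's inequality, $C_N\ge m/2$ except with probability $me^{-cT^2}$. Since $m\le N^k$, a union bound over $R$ finishes the proof.
\end{IEEEproof}

\section{A Sharp Threshold for NML Model Selection}

Let the labels now be generated by $f^*=f_{\theta^*}$, where $\theta^*\in\Theta_\cA$ and $\cA$ belongs to a finite list of candidate architectures. We write $k=k(\cA)$ and
\[
\Lambda(\cH)=\sup_{f\in\cH}\log\frac{p_f(Y)}{p_{f^*}(Y)},\qquad \Lambda_\cB(R)=\Lambda(\cF_\cB(R)).
\]
We first bound these likelihood ratios and then compare them with Theorem~\ref{thm:complexity}. The link between the two is the identity
\begin{equation}\label{eq:markov}
\E\big[e^{\Lambda(\cH)}\mid X_1,\dots,X_N\big]=C_N(\cH).
\end{equation}

\subsection{Likelihood Ratios at Almost Every Regular Network}

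The regular parameters of $\cA$ are covered by countably many smooth semi-algebraic charts. It suffices to work in one of them, with coordinate $u$ in a small closed cube $D\subset\R^k$. We write $f_u$ for the network and $f^*=f_{u^*}$. If $D$ is small enough, then
\begin{equation}\label{eq:bilip}
c|u-u'|\le d(f_u,f_{u'})\le\sup_\cX|f_u-f_{u'}|\le C|u-u'|.
\end{equation}
For the first inequality, note that the values at the $k$ smooth points are local coordinates, and that $f_u-f_{u'}$ is affine on fixed balls about these points.

The distance $d$ is a semi-algebraic function of the two parameters. Indeed, $d(f,g)^2$ is the volume of
\[
\{(x,t_1,t_2)\in\cX\times[0,1]^2:\ t_1,t_2\le|f(x)-g(x)|\}.
\]
This set is a finite disjoint union of bounded polyhedra with coefficients polynomial in the parameters. Their volumes are semi-algebraic, by triangulation and Cramer's rule. By (T2), for each candidate $\cB$ there is a semi-algebraic map $\pr:\Theta_\cB\to D$ such that $u=\pr\theta$ minimizes $d(f_\theta,f_u)$. By \eqref{eq:bilip},
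\begin{equation}\label{eq:proj}
|\pr\theta-u|\le C\,d(f_\theta,f_u)\qquad(u\in D).
\end{equation}

\begin{lemma}[Localization]\label{lem:local}
Fix $K\ge0$. With probability tending to one, every $f\in\cF_\cB(\infty)$ with $p_f(Y)\ge N^{-K}p_{f^*}(Y)$ satisfies $d(f,f^*)^2\le C_KT/N$.
\end{lemma}
\begin{IEEEproof}
Condition on the design, and take a $1/N$-net of $\Phi(\cF_\cB(\infty))$ with at most $N^C$ points. For a net point $v$, apply Markov's inequality to $\sqrt{p_v/p_{f^*}}$. Since $f^*$ is bounded, the event $p_v\ge e^{-2}N^{-K}p_{f^*}$ has probability at most
\[
eN^{K/2}\exp\Big(-c\sum_i\min\{(v_i-f^*(X_i))^2,1\}\Big).
\]
Clipping $f$ does not change $d_N(f,f^*)$ once $T>\|f^*\|+1$. A union bound and \eqref{eq:net} now give $d_N(f,f^*)^2\le C_KT$ for all $f$ in question. We conclude by \eqref{eq:compare}.
\end{IEEEproof}

\begin{proposition}[Candidates of Dimension at Most $k$]\label{prop:small}
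Let $k(\cB)\le k$. For almost every $u^*\in D$, one of the following holds.
\begin{enumerate}
\item[(a)] We have $f^*\notin\cF_\cB(\infty)$, and $\Lambda_\cB(\infty)/T\to-\infty$ in probability.
\item[(b)] We have $f^*\in\cF_\cB(\infty)$ and $k(\cB)=k$, and $\Lambda_\cB(\infty)\le C\log T$ with probability tending to one.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The image of $\Theta_\cB$ under $\theta\mapsto(\pr\theta,d(f_\theta,f_{\pr\theta}))$ is semi-algebraic, of dimension at most $k(\cB)$. Split it into $S_0$ and $S_+$ according to whether the last coordinate is zero or positive. By (T2), the sets $\overline{S_0}\setminus S_0$ and $\overline{S_+}\setminus S_+$ have dimension less than $k$. So does $S_0$ if $k(\cB)<k$. Discard the null set of $u^*$ for which $(u^*,0)$ lies in one of these lower-dimensional sets.

If $d(f_\theta,f^*)\to0$, then the image of $\theta$ tends to $(u^*,0)$ by \eqref{eq:proj}. This point is not in $\overline{S_+}$. Hence every member of $\cF_\cB(\infty)$ sufficiently close to $f^*$ equals some $f_u$.

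If $f^*\notin\cF_\cB(\infty)$, then $(u^*,0)$ is not in $\overline{S_0}$ either. The class is then at positive distance from $f^*$, and Lemma~\ref{lem:local} gives (a). Otherwise $(u^*,0)\in S_0$, which forces $k(\cB)=k$. Lemma~\ref{lem:local} then restricts the supremum to the networks $f_u$ with $|u-u^*|\le T/\sqrt N$. By \eqref{eq:bilip}, their vectors $\Phi(f_u)$ are covered by $\lesssim1$ balls of radius $1/T$. Lemma~\ref{lem:cover} and \eqref{eq:markov} give (b).
\end{IEEEproof}

A larger architecture can approach $f^*$ along many singular strata. The next result controls them without classifying them.

\begin{proposition}[Candidates of Larger Dimension]\label{prop:large}
Let $k'=k(\cB)=k+\Delta$ with $\Delta>0$. For almost every $u^*\in D$, with probability tending to one, the bound
\begin{equation}\label{eq:lr1}
\Lambda_\cB(R)\le\frac\Delta3\log(NR^2)+C\log T
\end{equation}
holds for all $R\in[1,N^{1/4}]$, and the bound
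\begin{equation}\label{eq:lr2}
\Lambda_\cB(R)\le\frac\Delta2\log N+\Big(\frac{k'}2-1\Big)\log\bar R+C\log T
\end{equation}
holds for all $R\in[1,\infty]$.
\end{proposition}

The full proof is in Appendix~\ref{app:large}. Its main step shows that there are $\lesssim w^{-k'}$ distinguishable small residuals $f_\theta-f_{\pr\theta}$, where $w=(NR^2)^{-1/3}$. They are spread over about $w^{-k}$ cells of side $w$ in $D$, so a typical cell carries $\lesssim w^{-\Delta}$ of them. The data confine $\pr\theta$ to $\lesssim1$ cells when $w\ge N^{-1/2}$, which is the condition $R\le N^{1/4}$.

\subsection{Consistency of the Exact Criterion}

We call a criterion \textit{consistent at} $\theta^*$ if, with probability tending to one, each candidate that minimizes it represents $f^*$ and has the least dimension among the candidates that do.

\begin{theorem}[Consistency of NML]\label{thm:consistent}
The following criteria are consistent at almost every regular $\theta^*\in\Theta_\cA$:
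\begin{enumerate}
\item[(a)] $\NML(\cB,R_N)$, for any budgets with $\|f^*\|\le R_N\le N^{1/4}$ for all large $N$;
\item[(b)] the two-part codelength
\[
\inf_{R\in\{1,2,4,\dots\}}\big\{\NML(\cB,R)+\log2R\big\}.
\]
\end{enumerate}
\end{theorem}

The weights $1/(2R)$ sum to one, so (b) is a valid codelength. It has no tuning parameter and excludes no network.

\begin{IEEEproof}
Add $\log p_{f^*}(Y)$ to every codelength, and call the result a score. By Theorem~\ref{thm:complexity}, a candidate of dimension $k'$ has score
\[
\frac{k'}2\log N+\Big(\frac{k'}2-1\Big)\log\bar R-\Lambda_\cB(R)+O(\log T)
\]
at budget $R$. We have $\Lambda_\cA(R)\ge0$ for $R\ge\|f^*\|$. By Proposition~\ref{prop:small}, no candidate with $k'<k$ represents $f^*$. Moreover, a candidate with $k'\le k$ that does not represent $f^*$ loses to $\cA$ under both criteria. It remains to exclude $k'=k+\Delta>k$.

\textit{1. A Prescribed Budget}

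By \eqref{eq:lr1}, the score of $\cB$ exceeds that of $\cA$ by at least
\begin{align*}
&\frac\Delta2\log(NR)-\frac\Delta3\log(NR^2)-O(\log T)\\
&\qquad=\frac\Delta6\log\frac NR-O(\log T)\ \ge\ \frac T8-O(\log T).
\end{align*}

\textit{2. An Encoded Budget}

With a fixed budget above $\|f^*\|$, the two-part score of $\cA$ is at most $kT/2+O(\log T)$. For $R\le N^{1/4}$, the preceding calculation shows that $\cB$ scores at least $kT/2+T/8-O(\log T)$. For $R>N^{1/4}$, inequality \eqref{eq:lr2} shows that $\cB$ scores at least $kT/2-O(\log T)$, and encoding $R$ adds at least $T/4$.
\end{IEEEproof}

\subsection{Sharpness of the Exponent}

Let $\cA^+$ be obtained from $\cA$ by adding two neurons to the last hidden layer. Then $k(\cA^+)-k=2(n_{L-1}+1)$.

\begin{proposition}[Overfitting Above the Threshold]\label{prop:ridge}
Let $1/4<\gamma\le1$ and $\epsilon>0$. For almost every regular $\theta^*$, with probability tending to one,
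\[
\Lambda_{\cA^+}(N^\gamma)\ge\Big(\frac{P(4\gamma-1)}6-\epsilon\Big)\log N.
\]
\end{proposition}

Appendix~\ref{app:ridge} gives the proof. As in~\cite{Fukumizu}, the redundant neurons form a narrow bump, here along the kink of an existing neuron. We move the bump by perturbing the first layer of the \textit{true} network by less than $N^{-1/2}$. Above the threshold the bump is thinner than this perturbation, so it reaches many nearly disjoint positions without using any further parameters.

\begin{theorem}[The Exponent $1/4$ Is Sharp]\label{thm:sharp}
Let $1/4<\gamma\le\infty$ and $\bar\gamma=\min\{\gamma,1\}$. Suppose that
\begin{equation}\label{eq:condition}
P(4\bar\gamma-1)>6(1+\bar\gamma)(n_{L-1}+1).
\end{equation}
Then, for almost every regular $\theta^*\in\Theta_\cA$,
\[
\Pr\big\{\NML(\cA^+,N^\gamma)<\NML(\cA,N^\gamma)\big\}\to1.
\]
For each $\gamma>1/4$, condition \eqref{eq:condition} holds for $\cA=(P,5,5)$ when $P$ is large enough.
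\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:complexity}, the two complexities differ by $(n_{L-1}+1)(1+\bar\gamma)T+O(\log T)$. Proposition~\ref{prop:small} with $\cB=\cA$ gives $\Lambda_\cA(N^\gamma)\le C\log T$. Proposition~\ref{prop:ridge} and monotonicity in the budget give $\Lambda_{\cA^+}(N^\gamma)\ge(P(4\bar\gamma-1)/6-\epsilon)T$. For small $\epsilon$, this gain exceeds the added complexity by \eqref{eq:condition}.
\end{IEEEproof}

\begin{remark}[Scope of the Threshold]
Theorems~\ref{thm:consistent} and~\ref{thm:sharp} identify $1/4$ as the largest exponent that is safe for all architectures. A particular list of candidates may tolerate a larger one. Condition \eqref{eq:condition} requires at least two hidden layers, and it holds for ordinary shapes. For $\cA=(784,128,64)$ it holds for every $\gamma\ge2/3$, including the unconstrained code.
\end{remark}

\section{Conclusion}

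We determined the stochastic complexity of deep ReLU classifiers at every Lipschitz budget. It rises from $\frac k2\log N$ to $(k-1)\log N$ as the budget grows from a constant to $N$. We also showed that exact NML model selection extends to these networks at almost every regular truth, provided that the budget is at most $N^{1/4}$ or is itself encoded. No larger power of $N$ works for all architectures.

Several questions remain. Our architectures are fixed as $N$ grows, and we have not identified the terms of order $\log\log N$ and below. The selection results do not cover true networks that are singular in every candidate. The restriction to widths of at least five comes from Lemma~\ref{lem:boundary}, and we do not know the smallest sufficient width. Finally, the results describe the codelength but do not provide an efficient way to maximize the likelihood.

\appendices

\section{Proof of Lemma~\ref{lem:boundary}}\label{app:boundary}

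Let $H$ be the number of hidden neurons. We work with all $k+H$ unnormalized parameters. Near a network whose incoming vectors are nonzero, normalization is a submersion that preserves $f$, so it preserves the ranks in question. We also allow inputs anywhere in $\R^P$, since an affine change of the input moves any finite set into the open cube.

\textit{1. Construction}

Delete all activations, and let $Z_i$ and $F$ be the preactivation of neuron $i$ and the output of the resulting affine network. Let $\beta_i$ be the derivative of $F$ with respect to the output of neuron $i$. We use the polynomials that make cyclic polytopes neighborly~\cite{Gale}. Assign distinct reals $\tau_i$ to the hidden neurons, and put $q_x(\tau)=x_1+x_2\tau+\dots+x_5\tau^4$. Five values determine a quartic, and each layer has at least five neurons. We can therefore choose the weights so that
\[
Z_i(x)=q_x(\tau_i),\qquad F(x)=x_5-1.
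\]
For $i\ne j$, take a point with $q_x=(\tau-\tau_i)^2(\tau-\tau_j)^2$. There $Z_i=Z_j=F=0$, and all other preactivations are positive. The gradients of $Z_i$, $Z_j$ and $F$ are linearly independent, so such a point persists under small changes of the weights. Each $\beta_i$ is a nonzero polynomial in the weights, so we may assume that all $\beta_i\ne0$.

\textit{2. Four Regions on the Boundary}

Let $j$ lie in the same layer as $i$ or in the next one. Let $w_{ji}$ be the weight from $i$ to $j$, with $w_{ji}=0$ in the first case. Near the point just found, the true preactivations and output are
\begin{gather*}
z_i=Z_i,\qquad z_j=Z_j-w_{ji}\min\{z_i,0\},\\
f=F-\beta_i\min\{z_i,0\}-\beta_j\min\{z_j,0\}.
\end{gather*}
This system is triangular, so $(z_i,z_j,f)$ takes all small values. Hence $f$ has smooth zeros for each of the four sign choices of $(z_i,z_j)$. Put $\zeta_i=\beta_iZ_i$. The four affine pieces are
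\begin{equation}\label{eq:four}
F,\quad F-\zeta_i,\quad F-\zeta_j,\quad F-\zeta_i-\zeta_j+\beta_jw_{ji}Z_i,
\end{equation}
and none of them is constant.

\textit{3. Directions That Fix the Boundary}

Consider a parameter direction along which the derivative of $f$ vanishes at all these zeros, and denote this derivative by a dot. For each piece $\ell$ in \eqref{eq:four}, the affine function $\dot\ell$ vanishes on an open part of $\{\ell=0\}$. So $\dot\ell$ is a multiple of $\ell$.

By subtracting a multiple of the output scaling, we may assume that $\dot F=0$. Rescaling neuron $i$ changes $\beta_i$, but no other $\beta_j$ and no affine piece. By subtracting such rescalings, we may also assume that all $\dot\beta_i=0$.

Write $-\dot\zeta_i=c_i(F-\zeta_i)$. For $i,j$ in the same layer, the fourth piece gives
\[
c_i(F-\zeta_i)+c_j(F-\zeta_j)=c_{ij}(F-\zeta_i-\zeta_j).
\]
Linear independence yields $c_i=c_j=c_{ij}=c_i+c_j$, so these numbers vanish. Thus $\dot Z_i=0$ for all $i$. For consecutive layers, the fourth piece now has derivative $\beta_j\dot w_{ji}Z_i$. This has no component along $F$, so it vanishes and $\dot w_{ji}=0$.

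The first-layer parameters are coefficients of the $Z_i$, and the output weights are among the $\beta_i$. Their derivatives therefore vanish. The equations $\dot Z_j=\dot F=0$ then give the same for the remaining biases.

The directions under consideration thus span at most $H+1$ dimensions. Hence $k-1$ of the zeros have independent gradients. These gradients annihilate the output scaling, while the gradient at a smooth point with $f\ne0$ does not. Adding such a point shows that the parameter is regular.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:large}}\label{app:large}

We bound the local Shtarkov sum on average over the true parameter and then apply the Borel--Cantelli lemma. This follows the pattern of Rissanen's almost-everywhere bound on redundancy~\cite{Rissanen86}. Put
\[
\cH_N(u,R)=\{f\in\cF_\cB(R):d(f,f_u)\le T/\sqrt N\}.
\]
We claim that, on $\cE_N$,
\begin{equation}\label{eq:average}
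\int_DC_N(\cH_N(u,R))\,du\lesssim\Gamma(N,R).
\end{equation}
Here we may take $\Gamma=N^{\Delta/2}\bar R^{k'/2-1}$ for every $R$, and $\Gamma=(NR^2)^{\Delta/3}$ for $R\le2N^{1/4}$.

\textit{1. The Bound for Every Budget}

Take the cover of Proposition~\ref{prop:upper}. Suppose that one ball meets both $\Phi(\cH_N(u,R))$ and $\Phi(\cH_N(u',R))$. By \eqref{eq:compare} and the triangle inequality for the clipped functions, $d_N(f_u,f_{u'})\le CT$. By \eqref{eq:compare} and \eqref{eq:bilip}, $|u-u'|\le CT/\sqrt N$. Each ball is therefore needed only for a set of $u$ of volume $\lesssim N^{-k/2}$. Lemma~\ref{lem:cover} gives the first form of \eqref{eq:average}.

\textit{2. Counting Residuals Below the Threshold}

Let $R\le2N^{1/4}$, $w=(NR^2)^{-1/3}$ and $\eta=Rw$. Then
\[
N^{-1/2}/2\le w\le\eta\le2N^{-1/4},\qquad R/\eta=N\eta^2=1/w.
\]
Let $U$ be the set of $\theta$ with $f_\theta\in\cH_N(u,R)$ for some $u\in D$. For $\theta\in U$, let $r_\theta\in\R^N$ be the vector of values of $f_\theta-f_{\pr\theta}$ at the inputs. By \eqref{eq:compare},
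\begin{equation}\label{eq:energy}
\sum_i\min\{r_{\theta,i}^2,1\}\le CT^2.
\end{equation}
Call $\theta,\theta'$ \textit{close} if $|\pr\theta-\pr\theta'|_\infty\le w$ and $|r_\theta-r_{\theta'}|\le1/T$. Let $S\subseteq U$ be a maximal set with no two close elements. We show that $|S|\lesssim w^{-k'}$.

Treat each type separately, put $A=T^3\eta\le1$, and use three kinds of tests:
\begin{itemize}
\item the coefficient tests of resolution $\eta$;
\item comparisons of each coordinate of $\pr\theta$ with the $O(1/w)$ multiples of $w$ in its range, each with unit mass;
\item the tests $\{r_{\theta,i}>\tau\}$, for $i\le N$ and $|\tau|\le2A$, with density $\kappa=T^3\eta$.
\end{itemize}
They have bounded complexity by (T2). Their total mass is $O(1/w+NA\kappa)\lesssim1/w$.

Take $\theta\ne\theta'$ in $S$, of the same type, that the first two kinds do not separate. By \eqref{eq:sup} and \eqref{eq:bilip}, $|r_\theta-r_{\theta'}|_\infty\le C\eta$. Since they are not close, $|r_\theta-r_{\theta'}|^2>T^{-2}$. By \eqref{eq:energy}, at most $CT^2/A^2$ indices have $|r_{\theta,i}|>A$. These indices contribute at most $CT^2\eta^2/A^2=CT^{-4}$ to the squared distance.

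The other indices contribute at least $T^{-2}/2$, so the $\ell_1$ distance over them is at least $c/(T^2\eta)$. Both residuals lie in $[-2A,2A]$ at these indices. The third kind of test therefore separates the pair with measure at least $cT\ge1$. Lemma~\ref{lem:tests} gives $|S|\lesssim w^{-k'}$.

\textit{3. Averaging over the True Parameter}

Let $m(u)$ be the number of $\theta\in S$ with $|\pr\theta-u|\le T^2w$. Then
\[
\int_Dm(u)\,du\lesssim w^k|S|\lesssim w^{-\Delta}.
\]
Let $f_\theta\in\cH_N(u,R)$. By \eqref{eq:proj}, $|\pr\theta-u|\le CT/\sqrt N\le CTw$. By the maximality of $S$, the residual $r_\theta$ is within $1/T$ of one of $m(u)$ fixed vectors. By \eqref{eq:bilip}, the value vector of $f_{\pr\theta}$ lies in one of $\lesssim1$ balls of radius $1/T$. Clipping is a contraction, so $\Phi(\cH_N(u,R))$ is covered by $\lesssim m(u)$ balls of radius $2/T$. Lemma~\ref{lem:cover} gives the second form of \eqref{eq:average}.

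\textit{4. From Averages to Almost Every Parameter}

Fix either form of $\Gamma$. Let $N_j=2^j$, and let $R$ run over those of the budgets $1,2,4,\dots,2^j,\infty$ to which that form applies. Put
\[
\varphi_j(u,R)=\E\big[C_{N_j}(\cH_{N_j}(u,R))\,;\ \cE_{N_j}\big].
\]
By \eqref{eq:average}, $\int_D\varphi_j\,du\le j^{C_1}\Gamma(N_j,R)$ for some $C_1$. So the set of $u$ with $\varphi_j>j^{C_1+3}\Gamma$ for some such $R$ has volume $O(j^{-2})$. Almost every $u^*$ lies outside this set for all large $j$.

Fix such a $u^*$ and let $N_{j-1}<N\le N_j$. Extend the design to $N_j$ points. For every class we have $C_N\le C_{N_j}$, as one sees by moving the sum over the added labels inside the supremum. By \eqref{eq:markov} and a union bound, except with probability $\Pr(\cE_{N_j}^c)+O(1/j)$,
\[
\Lambda(\cH_{N_j}(u^*,R))\le\log\big(j^{C_1+5}\,\Gamma(N_j,R)\big)
\]
for all these $R$. By Lemma~\ref{lem:local}, with probability tending to one, $\cH_{N_j}(u^*,R)$ contains every $f\in\cF_\cB(R)$ with $p_f(Y)\ge p_{f^*}(Y)$. The right side is nonnegative, so it also bounds $\Lambda_\cB(R)$. Rounding $N$ and $R$ up to these grids changes $\Gamma$ by a bounded factor. This proves \eqref{eq:lr1} and \eqref{eq:lr2}.\hfill$\blacksquare$

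\section{Proof of Proposition~\ref{prop:ridge}}\label{app:ridge}

\textit{1. A Neuron That Switches}

At a regular $\theta^*$, some preactivation $z$ in the last hidden layer takes both signs on $\cX$. Otherwise the $k$ smooth points in the definition of regularity would share one pattern in that layer. For all $\theta$ near $\theta^*$, the values at these points would then be those of a network with the layer removed. Such values form a set of dimension less than $k$, whereas regularity makes them fill an open subset of $\R^k$.

Each pattern defines an affine piece $\zeta$ of $z$. Its intercept is a nonzero analytic function on the connected manifold $\Theta$. For almost every $\theta^*$, therefore, no piece vanishes identically. Fix such a $\theta^*$.

\textit{2. Moving the Kink}

Choose affine vector fields $W_1,\dots,W_P$ on $\R^P$ such that, for every nonconstant piece $\zeta$, the $P+1$ affine functions
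\begin{equation}\label{eq:basis}
\zeta,\ \langle\nabla\zeta,W_1\rangle,\ \dots,\ \langle\nabla\zeta,W_P\rangle
\end{equation}
are linearly independent. A generic choice works, because $W\mapsto\langle\nabla\zeta,W\rangle$ maps onto the affine functions and there are finitely many pieces. Put $\psi_v(x)=x+\sum_jv_jW_j(x)$.

Fix $\gamma_0\in(1/4,\gamma)$, and set $w=N^{-(1+2\gamma_0)/3}$ and $\delta=N^{-1/2}/T$. Let $v$ range over the $m$ points of $T^2w\,\Z^P\cap[-\delta,\delta]^P$. Then
\begin{equation}\label{eq:m}
\log m=\big(P(4\gamma_0-1)/6+o(1)\big)T.
\end{equation}
For amplitudes $a_v$ chosen below, define
\[
g_v=\sigma(w-|z\circ\psi_v|),\qquad f_v=f^*\circ\psi_v+a_vg_v.
\]
The map $\psi_v$ is absorbed by the first layer, and
\[
\sigma(w-|z|)=\sigma(z+w)-2\sigma(z)+\sigma(z-w).
\]
Hence $\cA^+$ represents $f_v$.

\textit{3. The Bumps Are Nearly Disjoint}

Let $S_v=\{x\in\cX:g_v(x)>0\}$. The constant pieces of $z$ are nonzero, so $S_v$ lies in the union of the slabs $\{|\zeta\circ\psi_v|<w\}$ over the nonconstant pieces. Thus $\vol S_v\le Cw$.

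The functions $z\circ\psi_v$ are uniformly Lipschitz. They are at least $c$ on one fixed ball in $\cX$ and at most $-c$ on a translate of it. Each parallel segment joining the two balls contains a length $cw$ on which $g_v\ge w/2$. Consequently
\begin{equation}\label{eq:mass}
cw^3\le\int_\cX g_v^2\le Cw^3.
\end{equation}

Identify affine functions with their coefficient vectors in $\R^{P+1}$, and let $|\ell\wedge\ell'|$ be the area that two of them span. Then
\begin{equation}\label{eq:wedge}
\vol\{x\in\cX:|\ell(x)|,|\ell'(x)|\le w\}\le Cw^2/|\ell\wedge\ell'|.
\end{equation}
Indeed, the cone $\{(tx,t):0<t\le1\}$ over this set has $1/(P+1)$ times its volume. The cone is bounded, and its projection to the plane of $\ell,\ell'$ lies in a parallelogram of area $4w^2/|\ell\wedge\ell'|$.

Apply \eqref{eq:wedge} to $\zeta\circ\psi_v$ and $\zeta'\circ\psi_{v'}$ with $v\ne v'$. If $\zeta$ and $\zeta'$ are not proportional, the spanned area is at least $c$. If they are proportional, the independence of \eqref{eq:basis} makes it at least $c|v-v'|\ge cT^2w$. Therefore
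\begin{equation}\label{eq:overlap}
\vol(S_v\cap S_{v'})\le Cw/T^2.
\end{equation}

\textit{4. A Truncated Second Moment}

Fix $\epsilon_0\in(0,1)$ and put $t=(1-\epsilon_0)\log m$. Choose $a_v>0$ so that
\[
N\int_\cX(a_vg_v)^2s'(f^*)\rho\,dx=2t.
\]
By \eqref{eq:mass}, $a_v\le a:=C\sqrt T\,N^{\gamma_0}$. Hence $\|f_v\|\le N^\gamma$ and $aw\to0$. Uniformly on $\cX$ we have $f_v-f^*=a_vg_v+O(\delta)$, and $N\delta^2\to0$.

Let $Q_v=p_{f_v}(Y)/p_{f^*}(Y)$, and take expectations over both inputs and labels. The divergence between labels with logits $f^*+h$ and $f^*$ is $\frac12s'(f^*)h^2(1+O(h))$. Their log-likelihood ratio is at most $|h|$ in modulus. Under $f_v$, the variable $\log Q_v$ therefore has mean $(1+o(1))t$ and variance $O(t)$. So the event
\[
G_v=\{|\log Q_v-t|\le\epsilon_0t\}
\]
has probability $1-o(1)$ under $f_v$, uniformly in $v$.

Under $f^*$, for $v\ne v'$, we have
\begin{align*}
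\E Q_vQ_{v'}&=\Big(1+\int\frac{(s(f_v)-s(f^*))(s(f_{v'})-s(f^*))}{s'(f^*)}\rho\Big)^N\\
&\le\exp\big(CN(\delta^2+\delta aw^2+a^2w^3/T^2)\big)=1+o(1).
\end{align*}
Here we used \eqref{eq:overlap} and $Na^2w^3=O(T)$. Put $Z=m^{-1}\sum_vQ_v\mathbf 1_{G_v}$. Under $f^*$ we have $\E Z\to1$ and
\[
\E Z^2\le m^{-1}e^{(1+\epsilon_0)t}+1+o(1)=1+o(1).
\]
Thus $Z\to1$ in probability, so some $G_v$ occurs with probability tending to one. On that event,
\[
\Lambda_{\cA^+}(N^\gamma)\ge(1-\epsilon_0)^2\log m.
\]
In view of \eqref{eq:m}, it remains to take $\epsilon_0$ small and $\gamma_0$ close to $\gamma$.\hfill$\blacksquare$

\end{document}
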